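# Maximum Calibration Error of Isotonic Bernstein Polynomials under Nondegenerate Score Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Liu fuse the scores of $M$ classifiers by least squares over degree-$K$ Bernstein polynomials with isotonic coefficients, and prove consistency in $L_2$. We determine how far this guarantee extends to the maximum calibration error, the sup-norm error over the whole score cube. Throughout, the scores have a density bounded away from zero and infinity.

With $n$ samples, this error vanishes in probability for every continuous isotonic calibrating function if and only if $K\to\infty$ and $K^M/n\to0$. Almost sure convergence requires strictly more. For $\alpha$-Hölder functions with $\alpha\le1$, no choice of degree, even by an oracle, brings the worst-case error below order $n^{-\alpha/(2\alpha+2M)}$. This order is attained for $M\le2$, and up to a logarithmic factor for $M\ge3$. Passing each score through $\sin^2(\pi s/2)$ improves it to the minimax rate $(\log n/n)^{\alpha/(2\alpha+M)}$, again up to a logarithmic factor when $M\ge3$.

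## 1 Introduction

A predicted probability is often used for a decision about one individual. A calibration method should then be accurate at every score vector, including those at which all classifiers are most confident. A small average error does not ensure this.

BernPolyFusion [Wang and Liu, 2020] estimates the calibrating function of $M$ classifiers by a Bernstein polynomial with coordinate-wise non-decreasing coefficients. Its authors work with $M=2$ and prove weak and strong $L_2$ consistency when $K\uparrow\infty$ and $K^2/n\to0$. They name the sup-norm error as an ideal performance measure and report a discretized version of it, but their theorems do not bound it. It is also the only measure on which a benchmark beats their method.

This paper analyzes that error when the score density is bounded above and below. There are four results.

Firstly, the condition of Wang and Liu is exactly the threshold for weak consistency in sup-norm. It does not suffice for strong consistency. For non-decreasing degree sequences we give an exact series test, whose boundary lies at $K^M\asymp n/\log\log n$ (Theorem 3).

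Secondly, over $\alpha$-Hölder calibrating functions with $\alpha\le1$, the worst-case error has order
$$\min\Big\{1,\ K^{-\alpha/2}+\sqrt{K^M/n}\Big\}.$$
This holds up to constants for $M\le2$, and up to a logarithmic factor in the first term for $M\ge3$ (Theorem 2). The best exponent is the one normally associated with $2M$ classifiers. For two classifiers and Lipschitz functions, the best error is $n^{-1/6}$, while the minimax rate is $(\log n/n)^{1/4}$.

Thirdly, for $M\ge2$, no rule for selecting the degree is both rate-optimal in mean error and consistent in maximum error, uniformly over Lipschitz calibrating functions (Theorem 4).

Fourthly, a fixed transformation of the scores removes the polynomial loss. The same quadratic program then attains the minimax sup-norm rate for $M\le2$, and comes within a logarithmic factor of it for $M\ge3$ (Theorem 5).

All upper bounds follow from a deterministic stability inequality for the constrained fit (Theorem 1).

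Vectors are boldfaced and compared coordinate-wise. We write $\mathbf 1$ for the all-ones vector, $|A|$ for volume, and $\mathbb P_n$ for the sample average. Positive constants $c,C$ may change from line to line. They depend only on $M$, $\alpha$ and the density bound $\kappa$ below, and $\asymp$ denotes equality up to such constants.

## 2 Problem Formulation

Let $(\mathbf S,Y),(\mathbf S_1,Y_1),(\mathbf S_2,Y_2),\dots$ be independent and identically distributed in $[0,1]^M\times\{0,1\}$. The calibrating function $f(\mathbf s)\triangleq\mathbb P[Y=1\mid\mathbf S=\mathbf s]$ belongs to the class $\mathcal F$ of continuous, coordinate-wise non-decreasing functions with values in $[0,1]$. **All results assume** that $\mathbf S$ has a fixed density $p$ satisfying
$$1/\kappa\le p\le\kappa\quad\text{on }[0,1]^M. \tag{1}$$
The independence, Frank and Plackett copulas satisfy this condition.

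Let $\omega$ be the modulus of continuity of $f$ for the maximum norm, so that $\omega(at)\le(1+a)\omega(t)$. For $0<\alpha\le1$, put
$$\mathcal H_\alpha\triangleq\{f\in\mathcal F:\omega(t)\le t^\alpha\text{ for all }t\}.$$

We consider the *identity link* $\phi(s)=s$ and the *arcsine link* $\phi(s)=\sin^2(\pi s/2)$. The latter sends the uniform law to the arcsine law. For $\mathbf k\in\{0,\dots,K\}^M$, define
$$b_{\mathbf k}(\mathbf s)\triangleq\prod_{j=1}^M\binom K{k_j}\phi(s_j)^{k_j}(1-\phi(s_j))^{K-k_j}.$$
An array $\boldsymbol\beta$ is *feasible* if $0\le\beta_{\mathbf k}\le\beta_{\mathbf l}\le1$ whenever $\mathbf k\le\mathbf l$. The estimator is $\hat f_{n,K}=\sum_{\mathbf k}\hat\beta_{\mathbf k}b_{\mathbf k}$, where
$$\hat{\boldsymbol\beta}\in\arg\min_{\boldsymbol\beta\text{ feasible}}\ \mathbb P_n\Big(Y-\sum_{\mathbf k}\beta_{\mathbf k}b_{\mathbf k}(\mathbf S)\Big)^2. \tag{2}$$
The identity link gives BernPolyFusion. Our results hold for every measurable choice of minimizer.

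The *maximum calibration error* is $\|\hat f_{n,K}-f\|_\infty$, taken over the closed cube. The logarithmic factor mentioned above is governed by
$$\ell_K\triangleq\begin{cases}1,&M\le2,\\ \log(eK),&M\ge3.\end{cases}$$

## 3 Related Work

### 3.1 Shape-Restricted Regression

Wang and Ghosh [2012] and Wang and Liu [2020] prove $L_2$ consistency of shape-restricted Bernstein regression. Ghosal *et al.* [2022] extend the method to functional data. The closest sup-norm result for multivariate polynomials is that of Curmei and Hall [2020]. They prove consistency of sum-of-squares estimators on compact subsets of the interior.

Isotonic estimators without smoothing are known to misbehave at the boundary [Woodroofe and Sun, 1993; Fokianos *et al.*, 2017]. In one dimension, isotonic projection is a sup-norm contraction [Yang and Barber, 2019], and shape-restricted splines have a uniform Lipschitz property [Lebair and Shen, 2015]. Theorem 1 concerns a multivariate basis whose Gram matrix is dense and exponentially ill-conditioned. Its proof adapts the upper and lower sets of classical isotonic regression [Robertson *et al.*, 1988] and combines them with a volume-growth argument.

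### 3.2 Unconstrained Series Regression

Stone [1982] established the optimal sup-norm rates for smooth regression. Sup-norm bounds for series estimators rest on the norm of a linear projection [Belloni *et al.*, 2015; Chen and Christensen, 2015], and do not apply to (2).

The instability of polynomial least squares near endpoints, and the benefit of arcsine sampling, are known in the unconstrained case [Cohen *et al.*, 2013]. Our second link borrows that idea. Boundary variance inflation is also known for linear Bernstein smoothers [Leblanc, 2012]. The resolution scale $K^{-1/2}$ for polynomials with positive coefficients goes back to Lorentz [1963].

## 4 Methodology

Associate with each index $\mathbf k$ a node and a cell,
$$\mathbf x_{\mathbf k}\triangleq\big(\phi^{-1}(k_j/K)\big)_{j\le M},\qquad I_{\mathbf k}\triangleq\prod_j\phi^{-1}\Big(\Big[\frac{k_j}{K+1},\frac{k_j+1}{K+1}\Big]\Big).$$
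The cells tile the cube, and each node lies only in its own cell. We identify a set of indices with the union of its cells. Put
$$w_{\mathbf k}\triangleq\int b_{\mathbf k}\,\mathrm d\mathbf s,\qquad q(\mathbf k,\mathbf l)\triangleq\frac1{w_{\mathbf k}}\int b_{\mathbf k}b_{\mathbf l}\,\mathrm d\mathbf s .$$
Note that $\sum_{\mathbf l}q(\mathbf k,\mathbf l)=1$.

**Lemma 1.** *The following hold for both links.*

*(a) $w_{\mathbf k}\asymp|I_{\mathbf k}|\ge cK^{-M}$, and each side of $I_{\mathbf k}$ has length at most $4K^{-1/2}$.*

*(b) $\sum_{\mathbf l}b_{\mathbf l}(\mathbf s)\|\mathbf x_{\mathbf l}-\mathbf s\|_\infty\le4MK^{-1/2}$ and $\sum_{\mathbf l}q(\mathbf k,\mathbf l)\|\mathbf x_{\mathbf l}-\mathbf x_{\mathbf k}\|_\infty\le12MK^{-1/2}$.*

*(c) $\sum_{\mathbf l\le\mathbf k}q(\mathbf k,\mathbf l)\ge2^{-M}$.*

*(d) The ratio $\Lambda_{\mathbf k}\triangleq\|b_{\mathbf k}\|_\infty/w_{\mathbf k}$ is at most $CK^M\prod_j(1+\min\{k_j,K-k_j\})^{-1/2}$ for the identity link, and at most $CK^{M/2}$ for the arcsine link.*

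*Proof.* By the product structure it suffices to take $M=1$. For the identity link, $w_k=|I_k|=1/(K+1)$. For the arcsine link, $(\phi^{-1})'(v)=1/(\pi\sqrt{v(1-v)})$, which gives
$$w_k=\frac{\Gamma(k+\frac12)\Gamma(K-k+\frac12)}{\pi\,k!\,(K-k)!}\asymp\frac1{\sqrt{(k+1)(K-k+1)}}\asymp|I_k|.$$
Both links satisfy
$$|\phi^{-1}(v)-\phi^{-1}(v')|\le2|\sqrt v-\sqrt{v'}|+2|\sqrt{1-v}-\sqrt{1-v'}|. \tag{3}$$
For the arcsine link, this follows by comparing a circular arc with its chord. These facts prove (a). Stirling's formula gives $\|b_k\|_\infty\le C(1+\min\{k,K-k\})^{-1/2}$, and (d) follows.

Suppose $V\in[0,1]$ has mean $v$ and variance at most $v(1-v)/K$. Then $\mathbb E|\sqrt V-\sqrt v|\le K^{-1/2}$, and likewise for $1-V$. By (3),
$$\mathbb E|\phi^{-1}(V)-\phi^{-1}(v)|\le4K^{-1/2}. \tag{4}$$
Taking $KV$ binomial proves the first part of (b).

If $T$ has density $b_k/w_k$, then $V=\phi(T)$ has law $\mathrm{Beta}(k+a,K-k+a)$, where $a=1$ for the identity link and $a=1/2$ for the arcsine link. This law satisfies the variance condition, and its mean is within $1/K$ of $k/K$. Hence $\mathbb E|T-x_k|\le8K^{-1/2}$ by (3) and (4). Since $q(k,l)=\mathbb E\,b_l(T)$, the triangle inequality completes (b).

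Part (c) is trivial for $k=K$. Otherwise $\sum_{l\le k}q(k,l)=\mathbb P[V'>V]$, where $V'\sim\mathrm{Beta}(k+1,K-k)$ is independent of $V$. The density ratio of $V'$ to $V$ is proportional to the increasing function $v^{1-a}(1-v)^{-a}$. Thus $V'$ stochastically dominates $V$, and the probability is at least $1/2$. □

The data enter the upper bounds only through
$$\zeta_{n,K}\triangleq\max_{\mathbf k}\frac{|\mathbb P_n[(Y-f)b_{\mathbf k}]|+|\mathbb P_nb_{\mathbf k}-\mathbb E\,b_{\mathbf k}(\mathbf S)|}{w_{\mathbf k}}.$$
Each basis function of degree $K$ is a nonnegative combination of those of degree $K+1$. Therefore $\zeta_{n,K}$ is non-decreasing in $K$.

**Theorem 1.** *Assume (1). There are $C$ and $K_0$, depending only on $M$ and $\kappa$, such that for both links, all $f\in\mathcal F$, all $K\ge K_0$ and every data set,*
$$\|\hat f_{n,K}-f\|_\infty\le C\big[\zeta_{n,2K}+\omega(\ell_KK^{-1/2})\big]. \tag{5}$$

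*Proof.* The left side is at most one, so we may assume $\zeta_{n,2K}\le1/(2\kappa)$. Put
$$u_{\mathbf k}\triangleq f(\mathbf x_{\mathbf k})-\hat\beta_{\mathbf k},\qquad\Delta\triangleq\max_{\mathbf k}|u_{\mathbf k}|,\qquad\varepsilon\triangleq\zeta_{n,2K}+\omega(K^{-1/2}).$$
By Lemma 1(b), the function $Bf\triangleq\sum f(\mathbf x_{\mathbf k})b_{\mathbf k}$ satisfies $\|f-Bf\|_\infty\le C\omega(K^{-1/2})$. It therefore suffices to bound $\Delta$.

Fix a small $\theta>0$, to be chosen last. Until then, no constant denoted by $C$ or $C_i$ depends on $\theta$. Let $h\triangleq12M/(\theta\sqrt K)$, and call $\mathbf l$ a *neighbor* of $\mathbf k$ if $\|\mathbf x_{\mathbf l}-\mathbf x_{\mathbf k}\|_\infty\le h$. By Lemma 1, cell sides are at most $h$, and the non-neighbors of $\mathbf k$ have $q(\mathbf k,\cdot)$-mass at most $\theta$.

Let $J\ge3$ be the least integer such that
$$\theta(1+\theta)^{J-2}>12J\quad(M\le2),\qquad(1+\theta)^J\min_{\mathbf k}|I_{\mathbf k}|>1\quad(M\ge3). \tag{6}$$
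Set $H\triangleq6Jh$, $R\triangleq3H/\theta$ and $R'\triangleq3R/\theta$. For fixed $\theta$ we have $R'=O(\ell_KK^{-1/2})$. Take $K_0$ large enough that $R'\le1$.

The reflection $(\mathbf S,Y)\mapsto(\mathbf1-\mathbf S,1-Y)$ preserves the setting. It reverses the order of the indices and the sign of $u$. Each step below thus has a reflected version.

**(I) An optimality test.** Call a nonempty index set $A$ *raisable* if adding a sufficiently small positive number to $\hat{\boldsymbol\beta}$ on $A$ preserves feasibility. For such a set, optimality gives
$$\sum_{\mathbf k\in A}\mathbb P_n[(Y-\hat f_{n,K})b_{\mathbf k}]\le0.$$
The product $b_{\mathbf k}b_{\mathbf l}$ is a positive multiple of a basis function of degree $2K$. Consequently
$$\mathbb P_n[b_{\mathbf k}b_{\mathbf l}]=w_{\mathbf k}q(\mathbf k,\mathbf l)\pi_{\mathbf k\mathbf l},\qquad 1/(2\kappa)\le\pi_{\mathbf k\mathbf l}\le2\kappa.$$
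Substituting $Y-\hat f_{n,K}=(Y-f)+(f-Bf)+\sum u_{\mathbf l}b_{\mathbf l}$ yields
$$\sum_{\mathbf k\in A}w_{\mathbf k}\sum_{\mathbf l}q(\mathbf k,\mathbf l)\pi_{\mathbf k\mathbf l}u_{\mathbf l}\le C\varepsilon\sum_{\mathbf k\in A}w_{\mathbf k}. \tag{7}$$

Now let $\tau,W\ge0$, and let $E\subset A$ satisfy $|E|\le5M\theta|A|$. Suppose that for every $\mathbf k\in A\setminus E$:

- every neighbor $\mathbf l$ has $u_{\mathbf l}\ge-W$;
- every neighbor $\mathbf l\le\mathbf k$ has $u_{\mathbf l}\ge\tau$.

By Lemma 1(c), the inner sum in (7) is at least
$$\frac{2^{-M}-\theta}{2\kappa}\tau-2\kappa W-2\kappa\theta\Delta$$
on $A\setminus E$. On $E$ it is at least $-2\kappa\Delta$. By Lemma 1(a), $E$ carries at most a fraction $C\theta$ of the weight of $A$. For small $\theta$ we conclude that
$$\tau\le C_1(W+\theta\Delta+\varepsilon). \tag{8}$$

**(II) Large errors force volume growth.** For a nonempty index set $G$ on which $u>0$, and for $r\ge0$, define
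$$A_r(G)\triangleq\bigcup_{\mathbf g\in G}\{\mathbf k:\hat\beta_{\mathbf k}\le\hat\beta_{\mathbf g},\ \mathbf x_{\mathbf k}\ge\mathbf x_{\mathbf g}-r\mathbf1\}.$$
This set is raisable. Indeed, suppose $\mathbf k$ belongs to it through $\mathbf g$. Then $\hat\beta_{\mathbf k}<f(\mathbf x_{\mathbf g})\le1$, and any $\mathbf l\ge\mathbf k$ outside the set has $\hat\beta_{\mathbf l}>\hat\beta_{\mathbf g}\ge\hat\beta_{\mathbf k}$. Monotonicity of $f$ also gives
$$u\ge\min_Gu-\omega(r)\quad\text{on }A_r(G). \tag{9}$$

Put $W_1\triangleq\omega(H)+C_1(\theta\Delta+\varepsilon)$. We claim that if $u>W_1$ on $G$ and the nodes of $G$ lie in $[H,1]^M$, then
$$|A_{r+6h}(G)|>(1+\theta)|A_r(G)|\qquad(0\le r\le H-6h). \tag{10}$$

Take $\mathbf k\in A_r(G)$ and $\mathbf s\in I_{\mathbf k}$. The point $\mathbf s-3h\mathbf1$ lies in the cube. Every neighbor $\mathbf l$ of a cell containing it satisfies $\mathbf x_{\mathbf k}-6h\mathbf1\le\mathbf x_{\mathbf l}\le\mathbf x_{\mathbf k}$, and so belongs to $A\triangleq A_{r+6h}(G)$. Thus the cells whose neighbors all lie in $A$ cover a translate of $A_r(G)$.

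If (10) failed, the remaining cells of $A$ would form a set $E$ with $|E|\le\theta|A|$. By (9), we could apply (8) with $W=0$ and $\tau=\min_Gu-\omega(H)$. This contradicts $\min_Gu>W_1$.

**(III) Away from the lower faces.** We show that, for a suitable $C_2$,
$$u_{\mathbf k^*}\le W_2\triangleq C_2\big(\omega(R)+\theta\Delta+\varepsilon\big)\quad\text{whenever }\mathbf x\triangleq\mathbf x_{\mathbf k^*}\in[R,1]^M. \tag{11}$$
We may assume $u_{\mathbf k^*}>\max\{W_1,\omega(R+h)\}$. Write $A_r=A_r(\{\mathbf k^*\})$.

If $M\ge3$, then (6) and (10) give $|A_H|>1$, which is impossible. If $M=1$, the sets $A_r$ are intervals with a common right endpoint. Hence $|A_{12h}|\ge11h$ and $|A_H|\le|A_{12h}|+H\le J|A_{12h}|$. This also contradicts (6) and (10).

Let $M=2$. The region $D\triangleq\{\mathbf k:\hat\beta_{\mathbf k}\le\hat\beta_{\mathbf k^*}\}$ is a lower set of the square, and
$$A\triangleq A_R=D\cap([a_1,1]\times[a_2,1]),\qquad|a_j-(x_j-R)|\le h.$$
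Here and below, regions are compared up to null sets. Call $\mathbf g$ *high* if $u_{\mathbf g}<-W_1$, and let $E$ consist of the indices in $A$ with a high neighbor. Such a neighbor lies outside $D$, since otherwise it would lie in $A_{R+h}$, where $u>0$ by (9). We show that $|E|\le5\theta|A|$.

Every $\mathbf s\in E$ has $\mathbf s\in D$ and $\mathbf s+2h\mathbf1\notin D$. Thus $E$ meets each line $\{\mathbf z+t\mathbf1\}$ in a set of $t$-length at most $2h$. If the line contains a point of $E$ above $\mathbf x-(R/2)\mathbf1$, it meets $A$ in $t$-length at least $R/2-h$. By Fubini's theorem, the part of $E$ above $\mathbf x-(R/2)\mathbf1$ has area at most $\theta|A|$.

Next consider a horizontal section of $A$ at height $y<x_2-R/2$. It is an interval $[a_1,e]$ with $e\ge x_1$, of length $L\ge R-h$. Suppose $E$ occupies more than $2\theta L$ of it. Since $H+4h\le\theta L$, the points of $E$ in this section with $s_1\le e-H-4h$ form a set $T$ of length at least $\theta L$.

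Let $G$ consist of the high neighbors of the cells of $E$ that meet $T$. Its nodes lie in $[0,1-H]^2$. The reflected form of (10) therefore applies to
$$A'_r\triangleq\bigcup_{\mathbf g\in G}\{\mathbf l:\hat\beta_{\mathbf l}\ge\hat\beta_{\mathbf g},\ \mathbf x_{\mathbf l}\le\mathbf x_{\mathbf g}+r\mathbf1\}.$$
For $\mathbf s\in T$ and $3h\le t\le4h$, a cell containing $\mathbf s+(3h,t)$ has its node between $\mathbf x_{\mathbf g}$ and $\mathbf x_{\mathbf g}+7h\mathbf1$ for some $\mathbf g\in G$. Hence $|A'_{12h}|\ge\theta Lh$.

On the other hand, $A'_H$ avoids $D$, and its points satisfy $s_1<e$ and $s_2\le y+H+3h\le x_2$. Since $D$ contains both $[0,e]\times[0,y]$ and $[0,x_1]\times[0,x_2]$, we get
$$A'_H\subset[x_1,e]\times[y,y+H+3h],\qquad|A'_H|\le2HL=12JLh.$$
These two bounds contradict (6) and (10).

So $E$ occupies at most a fraction $2\theta$ of each such section. The same holds for vertical sections with $s_1<x_1-R/2$. Altogether, $|E|\le5\theta|A|$.

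Every neighbor $\mathbf l\le\mathbf k$ of an index $\mathbf k\in A$ lies in $A_{R+h}$. We may therefore apply (8) with $W=W_1$ and $\tau=u_{\mathbf k^*}-\omega(R+h)$. This proves (11).

**(IV) The whole cube.** After a reflection, assume $u_{\mathbf k^*}=\Delta$ for some $\mathbf k^*$. We may assume $\Delta>\omega(R'+h)$. The region $A\triangleq A_{R'}(\{\mathbf k^*\})$ is a lower set of a box $\prod_j[a_j,1]$ whose sides have length at least $R'-h$.

Let $E$ consist of its indices with nodes outside $[0,1-R-h]^M$. Each cell of $E$ lies in a slab $\{s_j\ge1-R-2h\}$. On every axis-parallel segment of the box, $A$ is an initial interval. Therefore
$$|E|\le M\,\frac{R+2h}{R'-h}\,|A|\le M\theta|A|.$$
The neighbors of indices in $A\setminus E$ have nodes in $[0,1-R]^M$. They satisfy $u\ge-W_2$ by the reflected form of (11). Applying (8) with $\tau=\Delta-\omega(R'+h)$ gives
$$\Delta\le C_3\big(\omega(R')+\theta\Delta+\varepsilon\big).$$
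Choose $\theta$ small enough for (8) and at most $1/(2C_3)$. Then $\Delta\le2C_3(\omega(R')+\varepsilon)$, which proves (5). □

**Lemma 2.** *For $0<t\le1$,*
$$\mathbb P\Big[\max_{n'\le n}n'\zeta_{n',K}\ge nt\Big]\le\begin{cases}C\exp(-ct^2n/K^M),&\text{identity link},\\ CK^M\exp(-ct^2n/K^{M/2}),&\text{arcsine link}.\end{cases}$$

*Proof.* After division by $w_{\mathbf k}$, the summands defining $\zeta$ are centered, are bounded by $\Lambda_{\mathbf k}$, and have variance at most $\kappa\Lambda_{\mathbf k}$. The maximal form of Bernstein's inequality bounds the probability by $4\sum_{\mathbf k}\exp(-cnt^2/\Lambda_{\mathbf k})$. With Lemma 1(d), this settles the arcsine link.

For the identity link, put $x=ct^2n/K^M$. The claim is trivial if $x<1$. Otherwise, use $\prod_j\sqrt{1+m_j}\ge1+\sum_j(\sqrt{1+m_j}-1)$ to bound the sum by
$$e^{-x}\Big(2\sum_{m\ge0}e^{1-\sqrt{1+m}}\Big)^M\le Ce^{-x}.\qquad\square$$

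### 4.1 Two Obstructions

The rest of Section 4 concerns the identity link. The first obstruction affects all large degrees at once. Put $v_m(\mathbf s)\triangleq\prod_j(1-s_j)^m$.

**Lemma 3.** *(I) Suppose that $\eta>0$ and*
$$\sum_{i=1}^n\big(f(\mathbf S_i)-Y_i-\eta\big)v_m(\mathbf S_i)>0. \tag{12}$$
*Then $\|\hat f_{n,K}-f\|_\infty\ge\min\{f(\mathbf0),\eta\}$ for every $K\ge m$.*

*(II) If $1/4\le f\le3/4$ and $m^M\le n$, then with probability at least $c$,*
$$\inf_{K\ge m}\|\hat f_{n,K}-f\|_\infty\ge c\sqrt{m^M/n}.$$

*Proof.* (I) If $\hat\beta_{\mathbf0}=0$, the error at the origin is $f(\mathbf0)$. Otherwise all fitted coefficients are positive. The degree-$K$ coefficients of $v_m$ are $\prod_j\binom{K-m}{k_j}/\binom K{k_j}$, which are nonnegative and non-increasing. Thus $\hat f_{n,K}-tv_m$ is feasible for small $t>0$, and optimality gives
$$\sum_i\big(Y_i-\hat f_{n,K}(\mathbf S_i)\big)v_m(\mathbf S_i)\ge0.$$
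Adding (12) shows that $f-\hat f_{n,K}>\eta$ at some sample point.

(II) Let $\lambda=n/m^M\ge1$ and $X=\sum_i(f(\mathbf S_i)-Y_i)v_m(\mathbf S_i)$. Since $\int v_m^r=(rm+1)^{-M}$, we have $\mathbb EX=0$, $\mathbb EX^2\asymp\lambda$ and $\mathbb EX^4\le C\lambda^2$. Hölder's inequality gives $\mathbb EX_+=\frac12\mathbb E|X|\ge c\sqrt\lambda$.

By the Paley–Zygmund inequality, $X\ge c_1\sqrt\lambda$ with probability at least $2c_2$, for some $c_1,c_2>0$. By Markov's inequality, $\sum_iv_m(\mathbf S_i)<C\lambda$ with probability at least $1-c_2$. On the intersection, (12) holds with $\eta=c_1/(C\sqrt\lambda)$. □

The second obstruction affects all small degrees. Let $\sigma(z)=1/(1+e^{-z})$. Fix $s_2,\dots,s_M$, and write $\tilde g(z)=g(\sigma(z),s_2,\dots,s_M)$ for any function $g$ on the cube.

**Lemma 4.** *Let $g$ have feasible coefficients of degree $K$, and let $0<t\le K^{-1/2}$. Suppose the increments of $\tilde f$ over $[z-t,z]$, $[z,z+t]$ and $[z+t,z+2t]$ are respectively zero, at least $\delta>0$, and at most $C_0\delta$. Then*
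$$\max_{i\in\{-1,0,1,2\}}|\tilde g(z+it)-\tilde f(z+it)|\ge\frac{\delta}{16(C_0+1)}.$$

*Proof.* Feasibility gives
$$\tilde g'(z)=(1+e^z)^{-K-1}\sum_{k=0}^{K-1}c_ke^{(k+1)z},\qquad c_k\ge0.$$
The sum is log-convex or identically zero, and the second derivative of $\log(1+e^z)$ is at most $1/4$. Since $e^{(K+1)t^2/4}<2$, it follows that
$$\tilde g'(z)^2\le2\,\tilde g'(z-t)\,\tilde g'(z+t)\quad\text{for all }z.$$
By the Cauchy–Schwarz inequality, the three increments $d_{-1},d_0,d_1$ of $\tilde g$ satisfy $d_0^2\le2d_{-1}d_1$.

Let $\epsilon$ be the maximum in the statement. If $\epsilon>\delta/4$, we are done. Otherwise $d_{-1}\le2\epsilon$, $d_0\ge\delta/2$ and $d_1\le(C_0+1)\delta$. Hence $\delta^2/4\le4\epsilon(C_0+1)\delta$. □

### 4.2 Rates

**Theorem 2.** *Assume (1), use the identity link, and let $0<\alpha\le1$.*

*(I) For all $n,K\ge1$,*
$$c\min\Big\{1,K^{-\alpha/2}+\sqrt{\tfrac{K^M}n}\Big\}\le\sup_{f\in\mathcal H_\alpha}\mathbb E\|\hat f_{n,K}-f\|_\infty\le C\min\Big\{1,\ell_K^\alpha K^{-\alpha/2}+\sqrt{\tfrac{K^M}n}\Big\}.$$

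*(II) The lower bound holds for the single function $f_\alpha(\mathbf s)=\frac12+\frac14(s_1-\frac12)_+^\alpha$. For this function,*
$$\mathbb E\inf_{K\ge1}\|\hat f_{n,K}-f_\alpha\|_\infty\ge c\,n^{-\alpha/(2\alpha+2M)}.$$

*Proof.* Integrating Lemma 2 gives $\mathbb E\min\{1,\zeta_{n,2K}\}\le C\sqrt{K^M/n}$. Theorem 1 then yields the upper bound. Degrees below $K_0$ are covered by enlarging $C$.

For $f_\alpha$, Lemma 4 with $z=0$ and $t=K^{-1/2}$ shows that every feasible polynomial has error at least $cK^{-\alpha/2}$. Lemma 3(II) with $m=\min\{K,\lfloor n^{1/M}\rfloor\}$ gives the other term of the lower bound.

Finally, take $m=\lfloor n^{1/(M+\alpha)}\rfloor$. All degrees $K\le m$ have error at least $cm^{-\alpha/2}$. With probability at least $c$, all degrees $K\ge m$ have error at least $c\sqrt{m^M/n}$. Both quantities have order $n^{-\alpha/(2\alpha+2M)}$. □

Part (II) covers cross-validation and every other data-dependent choice of the degree. For $M\le2$, the deterministic choice $K\asymp n^{1/(M+\alpha)}$ matches it.

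### 4.3 Consistency

**Theorem 3.** *Assume (1), use the identity link, and let $(K_n)$ be deterministic.*

*(I) $\|\hat f_{n,K_n}-f\|_\infty\to0$ in probability for every $f\in\mathcal F$ if and only if*
$$K_n\to\infty\quad\text{and}\quad K_n^M/n\to0.$$

*(II) Suppose $K_n$ is non-decreasing and tends to infinity, and put $\lambda_j\triangleq2^j/K_{2^j}^M$. The convergence is almost sure for every $f\in\mathcal F$ if and only if*
$$\sum_je^{-\gamma\lambda_j}<\infty\quad\text{for every }\gamma>0. \tag{13}$$

Condition (13) holds if $K_n^M=o(n/\log\log n)$. It fails if $K_n^M$ is eventually at least a positive multiple of $n/\log\log n$.

*Proof.* **(I) Weak consistency.** Sufficiency follows from Theorem 1, Lemma 2 and the uniform continuity of $f$. The error is bounded, so convergence in probability implies convergence in mean. Necessity then follows from Theorem 2 applied to $f_1$.

**(II) Strong consistency.** For $2^{j-1}<n\le2^j$, we have $\zeta_{n,2K_n}\le\zeta_{n,2K_{2^j}}$. By Lemma 2, the probability that this exceeds $2t$ somewhere in the block is at most $Ce^{-ct^2\lambda_j}$. Thus (13), the Borel–Cantelli lemma and Theorem 1 give almost sure convergence.

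Conversely, suppose the series diverges for some $\gamma>0$. By (I), we may assume $\lambda_j\to\infty$. Take $f\equiv1/2$. Choose $0<\tau\le1/4$ with $4\kappa\tau^2\le\gamma$, and put $\eta=\tau3^{-M}/(5\kappa^2)$.

For $n=2^j$ and $m=K_{2^j}$, split the sum in (12) into its first half $X_j^{\rm old}$ and its second half $X_j^{\rm new}$. Define the events
$$O_j=\{X_j^{\rm old}\ge-\kappa\eta\lambda_j\},\qquad N_j=\{X_j^{\rm new}>\kappa\eta\lambda_j\}.$$
On $O_j\cap N_j$, Lemma 3 gives an error of at least $\eta$. The first half has mean at least $-\kappa\eta\lambda_j/2$ and variance at most $\kappa\lambda_j$. Hence $\mathbb P[O_j]\to1$.

To bound $\mathbb P[N_j]$, let $\mathbb P'$ be the law of the second half when the calibrating function is $1/2-\tau v_m$. Under $\mathbb P'$, the variable $X_j^{\rm new}$ has mean at least
$$\tfrac12(\tau3^{-M}/\kappa-\kappa\eta)\lambda_j=2\kappa\eta\lambda_j$$
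and variance at most $\kappa\lambda_j$. So $\mathbb P'[N_j]\ge1/2$ for large $j$. The data-processing inequality gives
$$\tfrac12\log\frac1{\mathbb P[N_j]}-\log2\le\mathrm{KL}(\mathbb P'\Vert\mathbb P)\le2\kappa\tau^2\lambda_j.$$
Therefore $\mathbb P[N_j]\ge\frac14e^{-\gamma\lambda_j}$. The events $N_j$ are independent, so infinitely many occur almost surely.

The event that $j$ is the last index in $[j_0,j_1]$ for which $N_j$ occurs is independent of $O_j$. Summing over $j$ and letting $j_1\to\infty$ gives
$$\mathbb P\Big[\bigcup_{j\ge j_0}(O_j\cap N_j)\Big]\ge\inf_{j\ge j_0}\mathbb P[O_j].$$
The right side tends to one. Hence, almost surely, the error is at least $\eta$ infinitely often. □

## 5 Model Comparison

### 5.1 Mean Error versus Maximum Error

For Lipschitz functions, a histogram estimate attains $L_2$ error, and hence $L_1$ error, of order $n^{-1/(M+2)}$ [Györfi *et al.*, 2002, Theorem 4.3]. For $M\ge2$, BernPolyFusion cannot reach this rate while keeping its maximum error uniformly small.

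**Theorem 4.** *Assume (1) and use the identity link. Let $\hat K$ be any data-dependent degree such that $\sup_{f\in\mathcal H_1}\mathbb E\|\hat f_{n,\hat K}-f\|_\infty\to0$. Then*
$$n^{1/(2M)}\sup_{f\in\mathcal H_1}\mathbb E\|\hat f_{n,\hat K}-f\|_1\to\infty.$$
*In particular, for $M\ge2$, neither the worst-case $L_1$ error nor the worst-case $L_2$ error is $O(n^{-1/(M+2)})$.*

*Proof.* Fix $0<\delta<1$. For large $n$, let $m=\lfloor(\delta n)^{1/M}\rfloor$ and $t=m^{-1/2}$. Consider the staircase
$$f(\mathbf s)=\frac14+\frac12\int_0^{s_1}\mathbb I\big\{\lfloor\sigma^{-1}(v)/(2t)\rfloor\text{ is even}\big\}\,\mathrm dv.$$
It lies in $\mathcal H_1$ and takes values in $[1/4,3/4]$.

Let $Z$ be the union of the intervals $[4jt-t/2,\,4jt]$ over integers $0\le j\le1/t$. Then $|Z|\ge1/2$. For $z\in Z$, the three increments in Lemma 4 are zero, at least $ct$, and at most $t$. Every feasible $g$ of degree at most $m$ therefore satisfies
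$$\sum_{i=-1}^2|\tilde g(z+it)-\tilde f(z+it)|\ge ct.$$
All these arguments lie in $[-2,6]$, where $\sigma'$ is bounded below. Integrating over $z\in Z$ and over $s_2,\dots,s_M$ gives $\|g-f\|_1\ge cm^{-1/2}$.

By Lemma 3(II), with probability at least $c$, all degrees $K\ge m$ have maximum error at least $c\sqrt\delta$. The hypothesis on $\hat K$ thus forces $\mathbb P[\hat K<m]\ge c/2$ for large $n$. The expected $L_1$ error is then at least $c(\delta n)^{-1/(2M)}$, with $c$ independent of $\delta$. Letting $\delta\to0$ proves the first claim. The second follows because $2M\ge M+2$. □

### 5.2 The Arcsine Link

Under the identity link, the corner basis functions use about $n/K^M$ observations, while a central one uses about $n/K^{M/2}$. The arcsine link equalizes these numbers. It changes neither the constraints nor the size of the quadratic program at a given degree.

**Theorem 5.** *Assume (1), let $0<\alpha\le1$, and put $r_n=(\log n/n)^{\alpha/(2\alpha+M)}$. The following hold for large $n$.*

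*(I) With the arcsine link and $K=\lceil(n/\log n)^{2/(2\alpha+M)}\rceil$,*
$$\sup_{f\in\mathcal H_\alpha}\mathbb E\|\hat f_{n,K}-f\|_\infty\le C\ell_K^\alpha r_n.$$

*(II) Every estimator $\bar f$ satisfies $\sup_{f\in\mathcal H_\alpha}\mathbb E\|\bar f-f\|_\infty\ge cr_n$.*

*Proof.* (I) Theorem 1 and Lemma 2 bound the risk by
$$C\Big(\ell_K^\alpha K^{-\alpha/2}+\sqrt{K^{M/2}\log(eK)/n}\Big).$$
Substituting $K$ gives the claim.

(II) We use the standard multiple-hypothesis argument with isotonic hypotheses. For small $t>0$, let $N=\lceil t^{-\alpha/2}\rceil$, $\delta=t^\alpha/8$ and $\rho(x)=\min\{1,x_+\}$. For $1\le i\le N$, put $a_i=i/(2N)$ and
$$g_i(\mathbf s)=\rho\Big(\frac{\min_js_j-a_i}t\Big),\qquad\bar g_i(\mathbf s)=\min\Big\{g_i(\mathbf s),\,\rho\Big(\frac{\max_js_j-a_i-t}t\Big)\Big\}.$$
Let $f^{(0)}=\frac14+\delta\sum_ig_i$, and obtain $f^{(i)}$ by replacing $g_i$ with $\bar g_i$.

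These functions are isotonic, with values in $[1/4,3/4]$. Their moduli at distance $d\le1$ are at most $2\delta d/t$ for $d\le t$, and at most $\delta(4Nd+2)$ for $d\ge t$. Hence they belong to $\mathcal H_\alpha$.

The differences $f^{(0)}-f^{(i)}$ have sup-norm $\delta$ and are supported in the disjoint cubes $[a_i,a_i+2t]^M$. The Kullback–Leibler divergences of the corresponding samples are at most $Cn\delta^2t^M$. This is at most $(\log N)/16$ when $t=c(\log n/n)^{1/(2\alpha+M)}$ with $c$ small.

For $N+1$ hypotheses that are pairwise $\delta$ apart and satisfy this divergence bound, Fano's inequality gives error at least $\delta/2$ with probability at least $c$ under one of them [Tsybakov, 2009, Theorem 2.5]. Since $\delta\asymp r_n$, the claim follows. □

## 6 Conclusions

For score densities bounded above and below, the weak consistency of BernPolyFusion extends to the maximum calibration error under exactly its original degree condition. Its strong consistency does not. No choice of degree avoids a polynomial loss in the sup-norm rate over the Hölder classes considered here, while the arcsine link removes that loss.

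The rates are sharp up to constants for one or two classifiers. For three or more, we do not know whether the factor $\ell_K$ is needed. The results do not cover densities that vanish or diverge at the boundary, such as Gaussian copulas with nonzero correlation, or the dependence introduced by an empirical rank transformation.
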